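# RWR: Static-Memory Pareto-Optimal Continual Learning for Nonconvex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks conflict, a natural target for continual learning is the model that joint training would have produced. For quadratic losses this target can be reached with memory independent of the number of tasks. The corresponding problem for deep networks was left open. We solve it for general nonconvex losses, with the error measured in the task weights.

The learner keeps $m$ random tasks and minimizes their sum with independent exponential weights. With probability $1-\delta$, its output is an *exact global minimizer* of a weighted sum of *all* tasks. The weights are within squared Hellinger distance
$$O\!\left(\frac{d+\log\mathcal N+\log(1/\delta)}{m}\right)$$
of the requested ones. Here $d$ is the number of parameters, and $\mathcal N$ bounds the number of nondegenerate critical points of a linearly tilted mixture of $m$ tasks. All strict local minima satisfy the analogous local statement simultaneously. No curvature, Lipschitz or boundedness constant enters. We prove a matching memory lower bound for all learners. For ReLU networks of depth $\ell$ with squared loss, $\widetilde O(\ell^2d/\varepsilon)$ stored tasks give error $\varepsilon$, however long the stream.

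## 1 Introduction

A deployed model meets its tasks one at a time and cannot keep all of their data. Continual learning (CL) asks what it should keep instead. If the tasks share a minimizer, it is enough to track the common solutions (Peng et al., 2023). If they conflict, the learner has to remember enough to choose a compromise later.

Nair, Eryilmaz and Liu (2026) make this goal precise. Their PMF-CL framework asks for the Pareto-optimal point that joint training selects under a given *preference vector* of task weights. They attain it for quadratic losses with $O(d^2)$ memory, independently of the number of tasks $T$. For losses with a quadratic upper bound (QUB), they attain the Pareto front of the surrogates, which can differ from the true front. They leave open deep networks without the QUB property, and generalization to a population.

Two features make nonconvex tasks difficult. First, their losses generally have no short exact summary. Second, global optimality compares the output with every other parameter, using losses that have mostly been discarded. Uniform convergence gives only an approximate comparison, whose error grows with the scale of the losses.

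We keep optimality exact and allow a small change in the preference vector. Our contributions are as follows.

- **Static memory for nonconvex tasks.** Randomly weighted replay (RWR) with $O((d+\log\mathcal N)/\varepsilon)$ stored tasks returns a true joint-training solution, for a preference within $\varepsilon$ of the requested one (Theorem 4.1).
- **Forgetting and generalization.** The same quantity controls average forgetting and the population error of every strict local minimum (Corollary 4.3).
- **Optimality.** In the worst case, every learner needs the equivalent of $\Omega((d+\log\mathcal N)/\varepsilon)$ tasks (Theorem 4.4). Replay with equal weights can need $\Omega(T)$ tasks (Proposition 4.5).
- **Deep networks.** For ReLU networks, the number of stored tasks is nearly linear in $d$ at fixed depth (Corollary 5.1).

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 gives the general results, Section 5 treats networks, and Section 6 concludes. All proofs are in the appendices.

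## 2 Related Work

**Memory in CL.** Knoblauch et al. (2020) study the hardness of optimal CL. Chen et al. (2022) prove memory bounds linear in $T$ when every task must be learned accurately. Xu (2027) determines the memory needed for protective updates in regression. Peng et al. (2026) give recovery guarantees for replay with dependent tasks. These works do not address exact joint-training solutions for conflicting nonconvex losses.

**Random weights.** The ingredients of our algorithm are standard. They are reservoir replay (Chaudhry et al., 2019) and the exponential weights of the Bayesian and weighted likelihood bootstraps (Rubin, 1981; Newton and Raftery, 1994). Lin et al. (2022) use random weights in multi-task learning. The divergence to the nearest distribution for which an estimate is optimal appears in Robinson et al. (2003), with asymptotic guarantees under regularity conditions. Campi and Garatti (2008) give a distribution-free finite-sample bound for sampled convex constraints.

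**Nonconvex landscapes.** Mei et al. (2018) compare empirical and population landscapes under tail and smoothness assumptions. Maillard et al. (2020), Asgari et al. (2025) and Montanari and Saeed (2026) use the Kac–Rice formula to count critical points or minima for Gaussian data. We use that formula to turn a count of critical points into a guarantee for arbitrary data.

**Techniques.** Comparing a sample with a subsample is the idea of Clarkson and Shor (1989). To carry it out here, we combine the pigeonhole step of partial coloring (Beck, 1981) with a quantitative form of the rank argument of Croot, Lev and Pach (2017). Lemma A.1 is a version of the Le Cam–Birgé Hellinger test (Birgé, 1983).

## 3 Continual Learning with a Perturbed Preference

**Notation.** Task $t\in[T]$ has $n_t\ge1$ examples and a continuous loss $L_t:\mathbb R^d\to\mathbb R$. The stream is arbitrary and fixed in advance. Put $N_t=\sum_{k\le t}n_k$. As in PMF-CL, the requested preference is $\alpha_t=n_t/N_T$, and forgetting is $F_t=L_t-\inf L_t$.

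For $v\in\mathbb R_+^T$, write $L_v=\sum_tv_tL_t$, and similarly $F_v$. The simplex is $\Delta^T$, its vertices are $\mathbf e_t$, and $|v|=\sum_t v_t$. The letters $C,c$ denote positive universal constants that may change between occurrences.

### 3.1 Preference Error

We compare preferences by the squared Hellinger distance
$$H(\alpha,\beta)=\tfrac12\sum_t\big(\sqrt{\alpha_t}-\sqrt{\beta_t}\big)^2=1-\sum_t\sqrt{\alpha_t\beta_t}.$$

**Definition 3.1 (Preference error).** A point $\theta$ has *preference error at most $\varepsilon$* if it globally minimizes $L_\beta$ for some $\beta\in\Delta^T$ with $H(\alpha,\beta)\le\varepsilon$. *Local preference error* is defined in the same way with local minimizers.

A point with preference error at most $\varepsilon$ is exactly weakly Pareto optimal: no parameter improves every task. Moreover, a parameter that harms no task can improve only tasks with $\beta_t=0$, and these have total $\alpha$-weight at most $2\varepsilon$. Closeness to $\alpha$ is essential, since minimizing the first task alone is already weakly Pareto optimal.

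### 3.2 Landscape Complexity

A critical point is *nondegenerate* if its Hessian is invertible.

**Definition 3.2 (Landscape complexity).** Let $\mathcal N\ge1$. A family of $C^2$ losses has *complexity at most $\mathcal N$ at size $m$* if $L_v-\langle b,\cdot\rangle$ has at most $\mathcal N$ nondegenerate critical points, for every $b\in\mathbb R^d$ and every $v\ge0$ with at most $m$ nonzero entries. We use the same term for a locally uniform limit of such families.

Continua of minima are allowed, because degenerate critical points are not counted. Polynomial losses of degree $k$ have $\mathcal N\le k^d$ by Bézout's theorem. Convex losses have $\mathcal N=1$ by mollification. Our subject is the nonconvex case.

## 4 RWR for General Nonconvex Losses

> **Algorithm 1: Randomly weighted replay**
>
> 1. Maintain $m$ slots and the counter $N_t$.
> 2. When task $t$ arrives, overwrite each slot with it independently with probability $n_t/N_t$.
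> 3. To produce a model, draw independent $w_1,\dots,w_m\sim\mathrm{Exp}(1)$ and $\xi\sim N(0,I_d)$.
> 4. Minimize $\sum_iw_iL_{t_i}$, where $t_i$ is the task in slot $i$. Break ties by maximizing $\langle\xi,\theta\rangle$.

After $T$ tasks, the $t_i$ are independent with law $\alpha$, whatever the task order. Put $W=\sum_iw_i\mathbf e_{t_i}$ and $\overline W=W/|W|$.

Call $\theta$ *admissible* if every $\theta'\ne\theta$ in some neighborhood of $\theta$ has either a larger value of $L_W$, or the same value and $\langle\xi,\theta'\rangle<\langle\xi,\theta\rangle$. Every strict local minimizer is admissible. If the set of global minimizers is nonempty and compact, Step 4 almost surely selects a unique point, and that point is admissible.

**Theorem 4.1 (Static memory for nonconvex tasks).** Suppose the losses have complexity at most $\mathcal N$ at size $m$, and put
$$\varepsilon=C\,\frac{d+\log\mathcal N+\log(1/\delta)}{m}.\tag{1}$$
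With probability at least $1-\delta$, both of the following hold.

1. Every admissible point has local preference error at most $\varepsilon$.
2. Every admissible global minimizer of $L_W$ has preference error at most $\varepsilon$.

The proof is in Appendix B. If all global minimizers of $L_W$ have the same loss vector, for example because they differ only by model symmetries, the output is also Pareto optimal in the strong sense. Indeed, any dominating point would also minimize $L_W$.

The proof compares the density of critical points at a fixed $\theta$ with the density for a buffer from which a constant fraction of the slots has been deleted. The deleted slots then act as a fresh test sample. The difficulty is that this density involves the absolute determinant of an indefinite Hessian, which a deletion can make vanish. The next inequality overcomes this for any polynomial of degree $d$.

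Let $\mathcal S$ be the set of multiples of $1/(400d)$ in $[1/16,1/4]$. For $s\in\mathcal S$, put $W^s=\sum_iX_iw_i\mathbf e_{t_i}$. Here the $X_i$ are independent of each other and of everything else, and equal $0,1,2$ with probabilities $s,1-2s,s$.

**Theorem 4.2 (Comparison inequality).** Let $g_1,\dots,g_T\in\mathbb R^d$, let $D$ be a polynomial of degree at most $d$ on $\mathbb R^T$, and let $\varphi:\mathbb R^d\to[0,\infty)$ be Borel. Set $K(v)=|D(v)|\,\varphi(\sum_tv_tg_t)$. Let $\mathcal C\subseteq\Delta^T$ be nonempty, closed and convex, and put $h=\min_{\beta\in\mathcal C}H(\alpha,\beta)$. Then, for a universal $c_0>0$,
$$\mathbb E\big[K(W)\mathbf 1\{\overline W\in\mathcal C\}\big]\le e^{Cd-c_0mh}\sum_{s\in\mathcal S}\mathbb E K(W^s).$$

The proof is in Appendix A. The inequality applies to global optimality because the preferences for which a given $\theta$ is optimal always form a convex set, even when the losses are nonconvex.

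### 4.1 Forgetting and Generalization

**Corollary 4.3.** In the setting of Theorem 4.1, each statement below holds with probability at least $1-\delta$.

(a) Let $\hat\theta$ be an admissible global minimizer of $L_W$, and let $\theta^\star$ minimize $L_\alpha$. If all $F_t\le B$ at these two points, then
$$\sqrt{F_\alpha(\hat\theta)}\le\sqrt{F_\alpha(\theta^\star)}+\sqrt{8B\varepsilon}.$$

(b) Fix any continuous evaluation losses $M_t:\mathbb R^d\to[0,1]$. Every admissible $\theta$ satisfies
$$\sqrt{M_\alpha(\theta)}\le\sqrt{M_{\overline W}(\theta)}+\sqrt{3\varepsilon}.$$

The proofs use only that the slots are independent draws from $\alpha$. Part (b) is therefore a generalization bound for any finitely supported population, uniformly in the size of its support. The evaluation losses need no capacity bound and no relation to the training losses.

### 4.2 Optimality of the Memory Bound

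**Theorem 4.4 (Memory lower bound).** Let $d\ge3$, $\mathcal N\ge1$ and $0<\varepsilon\le1/40$. For all sufficiently large $B$, there is a family of at most $4^B$ smooth coercive losses, with complexity at most $\mathcal N$ at every size, for which the following holds. Suppose a randomized learner achieves preference error at most $\varepsilon$ with probability at least $2/3$ on every equally weighted stream from the family. Then it must retain at least
$$c\,B\,\frac{d+\log\mathcal N}{\varepsilon}$$
bits between tasks.

A task in this family takes $2B$ bits, so Algorithm 1 matches the bound up to a constant and its counter. The hard streams have length $\Theta((d+\log\mathcal N)/\varepsilon)$. Hence insisting on $\beta=\alpha$ can force a learner to store a constant fraction of the stream.

**Proposition 4.5 (Equal weights fail).** For all $m$ and $T$, there are $T$ equally weighted, smooth, strongly convex tasks on $\mathbb R^2$ with the following property. For every buffer, the minimizer of $\sum_{i\le m}L_{t_i}$ has preference error at least $1-\sqrt{m/T}$.

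Both results are proved in Appendix C.

## 5 Deep ReLU Networks

Consider a feedforward ReLU network with $d$ parameters, $\ell\ge1$ hidden layers, at most $d$ hidden units, and a linear output layer. Each task has at most $n$ examples. Its loss is the mean squared error plus a positive weight decay. These losses are nonsmooth and nonconvex, and need not have any quadratic upper bound.

**Corollary 5.1 (RWR for deep networks).** These losses have complexity at most $\mathcal N$ at size $m$, with $\log\mathcal N\le C\ell d(\ell+\log(mn))$. Consequently, for $\varepsilon\in(0,1)$ and
$$m\ge\frac C\varepsilon\Big(\ell d\big(\ell+\log\tfrac{nd}{\varepsilon}\big)+\log\tfrac1\delta\Big),$$
Algorithm 1 has preference error at most $\varepsilon$ with probability at least $1-\delta$.

The bound does not depend on $T$, the scale of the data, or the size of the weight decay. The proof is in Appendix D.

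One may also treat each example as a task. The buffer then holds $\widetilde O(\ell^2d/\varepsilon)$ examples, and the output exactly minimizes a slightly reweighted version of the entire training set.

## 6 Conclusion

Reaching a true joint-training solution with preference error $\varepsilon$ costs $\Theta((d+\log\mathcal N)/\varepsilon)$ stored tasks in the worst case. Nonconvexity thus costs memory in proportion to the logarithm of the number of critical points.

The results concern information. As in PMF-CL, minimization is assumed exact, and global minimization may be computationally hard. Our constants are large, and we report no experiments. The count in Corollary 5.1 does not cover networks with cross-entropy loss. We also do not know whether $\mathcal N$ can be replaced by the number of local minima.

## Appendix A. Proof of the Comparison Inequality

We construct a test that separates $\alpha$ from $\mathcal C$. We then delete slots while preserving $K$ up to a factor $e^{Cd}$, and show that the deleted slots detect the test.

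### A.1 A Separating Test

**Lemma A.1.** There is $\psi\in[-1,1]^T$ such that $\langle\beta,\psi\rangle\ge0$ for all $\beta\in\mathcal C$, and
$$\mathbb E_\alpha\psi\le-\tfrac13\big(h+\mathbb E_\alpha\psi^2\big).\tag{2}$$

*Proof.* Let $\beta^*\in\mathcal C$ attain $h$. Put $r_t=\sqrt{\alpha_t/\beta^*_t}\in(0,\infty]$, $\bar r_t=\min(r_t,3)$ and $\psi_t=(1-h-\bar r_t)/3$.

Differentiate $\sum_t\sqrt{\alpha_t\beta_t}$ from $\beta^*$ toward any $\beta\in\mathcal C$. The derivative is nonpositive. Hence $\beta_t=0$ wherever $\beta_t^*=0$, and $\sum_{\beta_t>0}\beta_tr_t\le1-h$. This gives $\langle\beta,\psi\rangle\ge0$.

Checking $r\le3$ and $r>3$ separately shows that $\bar r-1\ge1-1/r+(\bar r-1)^2/4$. Since $\mathbb E_\alpha[1/r]=1-h$,
$$-3\,\mathbb E_\alpha\psi\ge2h+\tfrac14\mathbb E_\alpha(\bar r-1)^2.$$
Now (2) follows from $\psi^2\le\frac29\big(h^2+(\bar r-1)^2\big)$. ∎

### A.2 Deleting Part of the Buffer

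Put $p=200d$. A *labeling* $k:[m]\to[2p]$ splits the slots into blocks. A *pattern* $\sigma:[2p]\to\{-1,0,1,\star\}$ takes each of the values $1$ and $-1$ on the same fraction $s(\sigma)\in\mathcal S$ of the blocks. Slot $i$ has type $\sigma_i=\sigma(k(i))$.

Given thresholds $\tau_i\in(0,\infty]$, put
$$u_i=\min(w_i,\tau_i),\qquad(\mathsf Sw)_i=w_i+\sigma_iu_i,$$
reading $\star$ as $0$. Below the threshold, type $-1$ deletes a slot and type $1$ doubles it. Starred slots will repair the gradient.

**Lemma A.2.** Fix $g_1,\dots,g_m\in\mathbb R^d$, the thresholds, and a polynomial $P$ of degree at most $d$ on $\mathbb R^m$. For each $(k,\sigma)$ there are a Borel set $\Omega_{k,\sigma}\subseteq(0,\infty)^m$ and a Borel map $\mathsf T$ on it with the following properties.

(i) $\mathsf T$ changes only starred coordinates, each by at most a quarter of its value, and $\sum_i(\mathsf{ST}w)_ig_i=\sum_iw_ig_i$.

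(ii) For every Borel $f\ge0$,
$$\int_{\Omega_{k,\sigma}}f(\mathsf Tw)|P(w)|e^{-|w|}dw\le2^{11d}\int_{(0,\infty)^m}f(w)|P(\mathsf Sw)|e^{-|w|}dw.$$

(iii) For every $w\in(0,\infty)^m$, a uniform labeling satisfies $w\in\bigcup_\sigma\Omega_{k,\sigma}$ with probability at least $3/4$.

*Proof.* Work in the span of the $g_i$, of dimension $r\le d$. If $r=0$, the correction below is zero and the covering step is unnecessary.

**Construction.** If the starred vectors do not span, let $\Omega_{k,\sigma}$ be empty. Otherwise define
$$\Sigma=\sum_{\sigma_i=\star}w_i^2g_ig_i^\top,\qquad b=\sum_i\sigma_iu_ig_i,\qquad y=-\Sigma^{-1}b.$$
Set $\phi_i=w_i\langle y,g_i\rangle$ on starred slots and $\phi_i=0$ elsewhere. Put $(\mathsf Tw)_i=w_i(1+\phi_i)$ and $\mu=\sum_i(2-w_i)\phi_i$. Let $\Omega_{k,\sigma}$ be the set where
$$\max_i|\phi_i|\le\tfrac14,\qquad\sum_i\phi_i^2\le\tfrac d{16},\qquad|P(w)|\le2^{10d}e^{\mu}|P(\mathsf{ST}w)|.\tag{3}$$
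Property (i) holds because $\sum_iw_i\phi_ig_i=\Sigma y=-b$.

**Proof of (ii).** Fix the unstarred coordinates, and hence $b$. Sums in this step run over starred slots.

We first show that $\mathsf T$ is injective on $\Omega_{k,\sigma}$. Suppose $\mathsf Tw=\mathsf Tw'=x$, with corresponding vectors $y,y'$. Then $\sum(w_i-w_i')g_i=0$, so
$$\sum(w_i-w_i')\big(\langle y,g_i\rangle-\langle y',g_i\rangle\big)=0.$$
Here $\langle y,g_i\rangle=(x_i-w_i)/w_i^2$, which is strictly decreasing in $w_i\in(0,2x_i)$. Every term with $w_i\ne w_i'$ is therefore negative, so $w=w'$.

Differentiating $\Sigma y=-b$ gives $\partial_jy=-2\phi_j\Sigma^{-1}g_j$. Thus
$$\partial_j(\mathsf Tw)_i=(1+2\phi_i)\mathbf 1_{i=j}-2\phi_jw_i^2g_i^\top\Sigma^{-1}g_j.$$
By the matrix determinant lemma, the Jacobian is
$$J=\prod(1+2\phi_i)\cdot\frac{\det\sum w_i^2g_ig_i^\top/(1+2\phi_i)}{\det\Sigma}\ \ge\ (2/3)^d\,e^{2\sum\phi_i-4\sum\phi_i^2}.$$
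Since $\frac23e^{-1/4}>\frac12$, we get $Je^{-|\mathsf Tw|}\ge2^{-d}e^{\mu-|w|}$. Combine this with the last condition in (3), change variables, and integrate over the unstarred coordinates.

**Proof of (iii).** Fix $w$. The $\phi_i$ are unchanged by an invertible linear map of the $g_i$. So we may assume that $a_i=w_ig_i$ satisfy $\sum_ia_ia_i^\top=I_r$.

Let $G_j=\sum_{k(i)=j}u_ig_i$, and let $\overline G$ be the average of the $G_j$. Then $\mathbb E_k\sum_j\|G_j-\overline G\|^2\le\sum_i\|u_ig_i\|^2\le r$. With probability at least $3/4$, the sum is at most $4r$. Fix such a labeling.

*Choosing the starred blocks.* If $p$ blocks are starred at random, any given $r$ slots are all starred with probability at least $4^{-r}$. By Cauchy–Binet, some choice has $\det\Sigma\ge4^{-r}$. Fix this choice, and note that $\Sigma\preceq I_r$.

*Pigeonhole step.* Let
$$Y=\{y\in\mathbb R^r:\ \|y\|_\infty\le\tfrac14,\ |\langle y,a_i\rangle|\le\tfrac14\text{ for all }i\}.$$
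Vaaler's theorem (1979) says that every section of $[-\frac12,\frac12]^N$ by a linear subspace has volume at least one in that subspace. Applying it through the isometry $y\mapsto(y,(\langle y,a_i\rangle)_i)/\sqrt2$ gives $\operatorname{vol}Y\ge(2\sqrt2)^{-r}$.

Take a maximal family of disjoint translates of $\frac14\Sigma Y$ centered in the ball of radius $\sqrt{2r}$. They lie in the ball of radius $1.5\sqrt r$, whose volume is at most $(1.5\sqrt{2\pi e})^r$. So their number is at most $(1.5\sqrt{2\pi e}\cdot32\sqrt2)^r\le2^{9d}$. The corresponding translates of $\frac12\Sigma Y$ cover the smaller ball.

For $z\in\{0,1\}^p$, indexed by the unstarred blocks, put $\Gamma(z)=\sum_j(z_j-\frac12)(G_j-\overline G)$. The mean of $\|\Gamma(z)\|^2$ is at most $r$, so at least half of these vectors lie in the ball of radius $\sqrt{2r}$. Hence at least $2^{p-1-9d}/(p+1)$ strings share both a Hamming weight and a covering translate.

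A Hamming ball of radius $p/4$ has at most $2^{0.82p}$ points. Greedy selection therefore leaves at least $2^{27d}/(400d+2)\ge2^{18d}$ of these strings at pairwise distance greater than $p/4$. Keep $2^{10d}+1$ of them.

For distinct kept strings $z,z'$, set $\sigma=z-z'$ on the unstarred blocks. Equal Hamming weights and the distance bound make $\sigma$ a pattern. Also $b=\Gamma(z)-\Gamma(z')\in\Sigma Y$. Thus $y\in Y$, which gives the first two conditions in (3).

*Rank step.* With $w$ and the starred blocks fixed, both $\mathsf{ST}w-w$ and $\mu$ are linear in $z-z'$. Consider the matrix
$$A(z,z')=e^\mu P(\mathsf{ST}w)$$
on the kept strings. Its diagonal entries equal $P(w)$. The factor $e^\mu$ only rescales rows and columns. Without it, each column is a polynomial in $z\in\{0,1\}^p$ of degree at most $d$. Hence
$$\operatorname{rank}A\le\sum_{j\le d}\binom pj\le(200e)^d\le2^{10d}.$$
So $A$ is singular and cannot be strictly diagonally dominant. Some off-diagonal entry therefore has modulus at least $2^{-10d}|P(w)|$. This is the last condition in (3). ∎

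### A.3 Scoring the Deleted Slots

Take $\psi$ from Lemma A.1. Let $\kappa\ge15$ be a large universal constant, $\lambda=1/(4\kappa)$ and $c_0=\lambda^2/32$. For a task $t$ and a weight $w$, write $\psi=\psi_t$ and define
$$\tau=\kappa/|\psi|\in[\kappa,\infty],\qquad I=\mathbf 1\{w>\tau\},\qquad x=w\psi(1-I),$$
$$q=x^2+\psi^2+h,\qquad Q=\lambda^2q+64I,\qquad\chi=\lambda x+Q.$$
Use these thresholds in $\mathsf S$. A slot of type $\sigma$ receives the score
$$\Phi_\sigma(t,w)=\chi\mathbf 1_{\sigma=-1}-I\mathbf 1_{\sigma=1}+\tfrac14(w-3\tau)_+-c_0\psi^2.$$
The first term tests the deleted slots. The other terms account for unusually large weights.

**Lemma A.3.** (a) Fix tasks and weights with $\sum_iw_i\psi_{t_i}\ge0$. With probability at least $3/4$, a uniform labeling has the following property. For every pattern, and every $\tilde w$ obtained from $w$ by changing starred coordinates by at most a quarter of their value,
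$$\sum_i\Phi_{\sigma_i}(t_i,\tilde w_i)\ge c_0mh-Cd.$$

(b) Let $t\sim\alpha$, $w\sim\mathrm{Exp}(1)$ and a type $\sigma$ be independent, with $\Pr(\sigma=1)=\Pr(\sigma=-1)=s\in\mathcal S$. Weight the law of $(w+\sigma\min(w,\tau))\mathbf e_t$ by $e^{\Phi_\sigma(t,w)}$. The resulting measure is dominated by the law of one summand of $W^s$.

*Proof of (a).* Put $E=\sum_i(w_i-4\tau_i)_+$. Since $w\psi\le x+4\kappa I+(w-4\tau)_+$, the hypothesis gives
$$\sum_i\chi_i\ge\sum_i(Q_i-I_i)-\lambda E\ge\tfrac34\sum_iQ_i-\lambda E.$$
We have $|x|\le\kappa$ and $Q\le65$, so $\chi^2\le132Q$. By Markov's inequality, with probability at least $3/4$, the squared deviations of the block sums of $\chi$ from their mean total at most $528\sum Q_i$.

At most $p/2$ blocks have type $-1$. Cauchy–Schwarz therefore gives, for every pattern,
$$\sum_{\sigma_i=-1}\chi_i\ \ge\ s\sum_i\chi_i-\Big(264p\sum_iQ_i\Big)^{1/2}\ \ge\ \tfrac1{32}\sum_iQ_i-\lambda E-Cd.$$
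The last step uses $\frac1{16}\le s\le\frac14$ and bounds the square root by $\frac1{64}\sum Q_i+Cd$. To finish, use
$$\tfrac1{32}Q\ge I+c_0(\psi^2+h),\qquad\tfrac14(\tilde w-3\tau)_+\ge\tfrac3{16}(w-4\tau)_+\ge\lambda(w-4\tau)_+.$$

*Proof of (b).* The origin is reached when $\sigma=-1$ and $I=0$. Its weighted mass is at most $s\,\mathbb Ee^{\lambda x+\lambda^2q}$.

Put $v=h+\mathbb E\psi^2$. We have $|\lambda x+\lambda^2q|\le2\lambda\sqrt q\le1$ and $\mathbb Eq\le3v$. By (2) and $(1+\tau)e^{-\tau}\le1/\tau$, we also have $\mathbb Ex\le-v/3+v/\kappa$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\lambda x+\lambda^2q}\le1+\lambda v\Big(-\frac13+\frac1\kappa+15\lambda\Big)\le1.$$
So the origin has mass at most $s$, as required.

Now fix $t$ and an output weight $y>0$. The target density is $\pi(y)=(1-2s)e^{-y}+\frac s2e^{-y/2}\ge e^{-y/2}/32$. Put $f(w)=e^{-w+(w-3\tau)_+/4}\le e^{-3w/4}$. Apart from the common factor $e^{-c_0\psi^2}$, the weighted density has three contributions.

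- Types $0$ and $\star$ contribute $(1-2s)f(y)\le(1-2s)e^{-y}+e^{-(y+\tau)/2}$.
- Type $1$ contributes $\frac s2e^{-y/2}$ for $y\le2\tau$. For $y>2\tau$ it contributes $\frac sef(y-\tau)\le\frac s2e^{-y/2}$.
- Type $-1$ contributes at most $e^{65}f(y+\tau)\le e^{65}e^{-(y+\tau)/2}$, and nothing if $\tau=\infty$.

The total is at most $\pi(y)(1+64e^{65}e^{-\tau/2})$. Now $e^{-\tau/2}\le48/\tau^3\le48\psi^2/\kappa^3$, whereas $c_0=1/(512\kappa^2)$. For $\kappa$ large enough, the total is at most $\pi(y)e^{c_0\psi^2}$. ∎

### A.4 Proof of Theorem 4.2

Fix $t_1,\dots,t_m$. Apply Lemma A.2 to the vectors $g_{t_i}$ and to $P(w)=D(\sum_iw_i\mathbf e_{t_i})$.

If $\overline W\in\mathcal C$, then $\sum_iw_i\psi_{t_i}\ge0$. At least half of all labelings then satisfy both Lemma A.2(iii) and Lemma A.3(a). Therefore
$$\mathbf 1\{\overline W\in\mathcal C\}\le2e^{Cd-c_0mh}\,\mathbb E_k\sum_\sigma\mathbf 1_{\Omega_{k,\sigma}}(w)\prod_ie^{\Phi_{\sigma_i}(t_i,(\mathsf Tw)_i)}.$$

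Multiply by $K(W)e^{-|w|}$ and integrate. By Lemma A.2(i), the argument of $\varphi$ equals $\sum_i(\mathsf{ST}w)_ig_{t_i}$, so Lemma A.2(ii) applies. Averaging over the tasks gives
$$\mathbb E\big[K(W)\mathbf 1\{\overline W\in\mathcal C\}\big]\le e^{Cd-c_0mh}\sum_\sigma\mathbb E\Big[K\Big(\sum_i(\mathsf Sw)_i\mathbf e_{t_i}\Big)\prod_ie^{\Phi_{\sigma_i}(t_i,w_i)}\Big].$$

For a fixed pattern, the triples $(t_i,w_i,\sigma_i)$ are independent and distributed as in Lemma A.3(b). Each expectation on the right is thus at most $\mathbb EK(W^{s(\sigma)})$. There are at most $4^{400d}$ patterns. ∎

## Appendix B. Optimality and Forgetting Analysis

### B.1 Transferring a Property from the Buffer

**Lemma B.1.** Assume the hypothesis of Theorem 4.1. Let $R:\mathbb R^d\times\Delta^T\to\mathbb R$ be continuous, and convex in its second argument. There is a random variable $Z\ge0$ with $\mathbb EZ\le e^{Cd}\mathcal N$ and the following property. For every admissible $\theta$ with $R(\theta,\overline W)\le0$, some $\beta$ satisfies
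$$R(\theta,\beta)\le0,\qquad e^{c_0mH(\alpha,\beta)}\le Z.$$

*Proof.* For $\gamma\ge0$, let $h_\gamma(\theta)=\min\{H(\alpha,\beta):R(\theta,\beta)\le\gamma\}$, with value $1$ if the set is empty. By compactness of the simplex, this is lower semicontinuous in $(\theta,\gamma)$.

Let $L^j\to L$ be $C^2$ families of complexity at most $\mathcal N$. For $\eta>0$, define
$$Z_{\gamma,\eta,j}=\sum_{\theta:\,\nabla L_W^j(\theta)=\eta\xi}\mathbf 1\{R(\theta,\overline W)\le\gamma\}\,e^{c_0mh_\gamma(\theta)}.$$
Let $\varphi$ be the density of $\eta\xi$, and put $K_\theta(v)=|\det\nabla^2L_v^j(\theta)|\,\varphi(\nabla L_v^j(\theta))$. For fixed $v$ and Borel $f\ge0$, the area formula for the $C^1$ map $\nabla L_v^j$ states that
$$\mathbb E_\xi\sum_{\theta:\,\nabla L^j_v(\theta)=\eta\xi}f(\theta)=\int f(\theta)K_\theta(v)\,d\theta.$$
By Sard's theorem, all points in the sum are almost surely nondegenerate. Hence $\int K_\theta(v)d\theta\le\mathcal N$ whenever $v\ge0$ has at most $m$ nonzero entries.

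For each $\theta$, the function $K_\theta$ has the form required by Theorem 4.2. Applying that theorem with $\mathcal C=\{\beta:R(\theta,\beta)\le\gamma\}$ and integrating gives
$$\mathbb EZ_{\gamma,\eta,j}\le e^{Cd}\sum_{s\in\mathcal S}\mathbb E\int K_\theta(W^s)\,d\theta\le e^{Cd}\mathcal N.$$
Let $Z=\liminf_{\gamma\downarrow0}\liminf_{\eta\downarrow0}\liminf_{j\to\infty}Z_{\gamma,\eta,j}$, along fixed sequences. Fatou's lemma bounds $\mathbb EZ$.

Now let $\theta$ be admissible with $R(\theta,\overline W)\le0$. Take a closed ball around $\theta$ inside the neighborhood from the definition. Any minimizer $\theta'$ of $L_W-\eta\langle\xi,\cdot\rangle$ on that ball satisfies
$$0\le L_W(\theta')-L_W(\theta)\le\eta\langle\xi,\theta'-\theta\rangle.$$
Any limit point as $\eta\downarrow0$ thus has the same loss as $\theta$ and at least the same inner product with $\xi$. By admissibility, it equals $\theta$.

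By uniform convergence on the ball, minimizers of $L_W^j-\eta\langle\xi,\cdot\rangle$ are arbitrarily close to $\theta$ for small $\eta$ and then large $j$. They are interior, hence critical, and satisfy $R(\cdot,\overline W)\le\gamma$. Lower semicontinuity now gives $Z\ge e^{c_0mh_0(\theta)}$. The minimum defining $h_0(\theta)$ is attained, since its constraint set contains $\overline W$. ∎

### B.2 Proof of Theorem 4.1

For $\rho>0$, apply Lemma B.1 to
$$R_\rho(\theta,\beta)=\max_{\|\theta'-\theta\|\le\rho}\big(L_\beta(\theta)-L_\beta(\theta')\big),$$
and call the resulting variable $Z_\rho$. By Fatou's lemma and Markov's inequality, with probability at least $1-\delta$, both $\liminf_kZ_{1/k}$ and $\liminf_kZ_k$ are less than $3e^{Cd}\mathcal N/\delta$. Work on this event.

An admissible $\theta$ has $R_{1/k}(\theta,\overline W)=0$ for all large $k$. For a suitable $k$, Lemma B.1 gives $\beta$ with $H(\alpha,\beta)\le\varepsilon$ for which $\theta$ is a local minimizer.

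If $\theta$ also globally minimizes $L_W$, then $R_k(\theta,\overline W)=0$ for all $k$. Along a subsequence we obtain $\beta_k$ with $H(\alpha,\beta_k)\le\varepsilon$ and $R_k(\theta,\beta_k)=0$. Any limit point $\beta$ satisfies $H(\alpha,\beta)\le\varepsilon$ and $L_\beta(\theta)\le L_\beta(\theta')$ for every $\theta'$. ∎

### B.3 Proof of Corollary 4.3

For $a\in[0,B]^T$, the Euclidean triangle inequality gives
$$\big|\sqrt{\langle\alpha,a\rangle}-\sqrt{\langle\beta,a\rangle}\big|\le\sqrt{2BH(\alpha,\beta)}.\tag{4}$$

For (a), take $\beta$ from Theorem 4.1. Then $F_\beta(\hat\theta)\le F_\beta(\theta^\star)$. Apply (4) at both points.

For (b), put $b(\theta)=\sqrt{M_\alpha(\theta)}-\sqrt{3\varepsilon}$ and $R(\theta,\beta)=M_\beta(\theta)-b(\theta)|b(\theta)|$. A point violating the claim has $b(\theta)>0$ and $R(\theta,\overline W)\le0$. Outside an event of probability $\delta$, Lemma B.1 then gives $\beta$ with $H(\alpha,\beta)\le\varepsilon$ and $\sqrt{M_\beta(\theta)}\le b(\theta)$. This contradicts (4). ∎

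## Appendix C. Lower Bounds

### C.1 Proof of Theorem 4.4

**The family.** Set
$$p=\lfloor\log_2((\mathcal N+1)/2)\rfloor,\qquad q=d-2+p,\qquad G=\lfloor1/(40\varepsilon)\rfloor.$$
Then $q\ge c(d+\log\mathcal N)$. Write $\theta=(a,b,x)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, and let $V(x)=\prod_{j=1}^{2^p}(x-j)^2$.

Define $q$ readouts with values in $[-1,1]$. The first $d-2$ are $\omega_i=\tanh b_i$. The other $p$ are smooth compactly supported functions of $x$ that together take all values in $\{\pm1\}^p$ at $x=1,\dots,2^p$.

Give each $(g,k)\in[G]\times[B]$ a distinct integer $a_{g,k}$. Let $\zeta_{g,k}(a)\in[0,1]$ be a smooth bump, equal to $1$ within distance $1/4$ of that integer and $0$ beyond distance $1/2$. The family consists of
$$\begin{aligned}
L_{g,i,s}&=\tfrac12a^2+\tfrac12\|b\|^2+V(x)-\tau\,\omega_i\sum_{k=1}^Bs_k\zeta_{g,k}(a),&&s\in\{\pm1\}^B,\\
L'_{g,k}&=\tfrac\Lambda2(a-a_{g,k})^2+\tfrac12\|b\|^2+V(x),
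\end{aligned}$$
where $\Lambda\ge1$ is large and $\tau>0$ is small. There are $Gq2^B+GB\le4^B$ losses when $B$ is large.

**Complexity.** For small $\tau$, every normalized tilted mixture is strongly convex in $(a,b)$. Its critical points correspond to those of its partial minimum over $(a,b)$. By implicit differentiation, that partial minimum is $V$ plus a function whose second and third derivatives are $O(\tau)$, uniformly in the mixture and the tilt.

The polynomial $V'$ has $2^{p+1}-1$ distinct real zeros, so $V''$ has $2^{p+1}-2$ simple real zeros. A sufficiently small $C^1$ perturbation of $V''$ has no more. By Rolle's theorem, there are at most $2^{p+1}-1\le\mathcal N$ critical points.

**Decoding.** Present one task $L_{g,i,s^{g,i}}$ for each $(g,i)\in[G]\times[q]$, with independent uniform strings $s^{g,i}$. Then present $Gq$ copies of one query $L'_{g,k}$. Suppose the output minimizes $L_\beta$, with $H(\alpha,\beta)\le\varepsilon$.

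By (4), the query has total $\beta$-weight at least $1/5$. For large $\Lambda$ and small $\tau$, this forces $|a-a_{g,k}|\le1/4$. The remaining coordinates then minimize
$$\tfrac12\|b\|^2+V(x)-\tau\sum_i\beta_{g,i}\,s_k^{g,i}\,\omega_i.$$
It follows that $\operatorname{sign}\omega_i=s_k^{g,i}$ whenever $\beta_{g,i}>0$. For the $b$-coordinates this holds one coordinate at a time. For $x$ it holds because some zero of $V$ realizes all the desired signs.

At most $2\varepsilon\cdot2Gq\le q/10$ tasks have weight zero. So a successful run recovers at least nine tenths of the $q$ queried bits.

Thus the state held before the query predicts a uniformly chosen one of the $GqB$ independent bits with probability at least $\frac23\cdot\frac9{10}=0.6$. Condition on the learner's coins, apply Fano's inequality to each bit, and sum using independence. By concavity of the binary entropy $H_2$, the state has at least $(1-H_2(0.4))GqB$ bits. ∎

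### C.2 Proof of Proposition 4.5

Let $x_t=(m+1)^t$. Distinct multisets $S$ of $m$ tasks have distinct averages $a_S=\frac1m\sum_{t\in S}x_t$. Choose smooth compactly supported functions $\zeta_t$ with $\zeta_t(a_S)=\mathbf 1\{t\notin S\}$. For small $\tau>0$, the losses
$$L_t(a,b)=\tfrac12(a-x_t)^2+\tfrac12b^2+\tau\zeta_t(a)\sin b$$
are strongly convex.

At $(a_S,0)$ their gradients are $(a_S-x_t,\ \tau\mathbf 1\{t\notin S\})$. This point is therefore the equal-weight minimizer for the buffer $S$. It can minimize $L_\beta$ only if $\beta$ is supported on $S$. In that case $\sum_t\sqrt{\alpha_t\beta_t}\le\sqrt{m/T}$. ∎

## Appendix D. Landscape Complexity of ReLU Networks

We prove Corollary 5.1 using the layerwise counting of Bartlett et al. (1998).

Convolve the ReLU with a triangular kernel supported on $[-\gamma,\gamma]$. The result is a $C^2$ cubic spline with three knots. The corresponding losses converge locally uniformly to the original ones as $\gamma\downarrow0$, so it suffices to bound their complexity uniformly in $\gamma$.

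A mixture of $m$ tasks involves at most $mn$ inputs. For every input and hidden unit, record the position of the preactivation relative to the three knots. Once the records of earlier layers are fixed, the preactivations in layer $l$ are polynomials in $\theta$ of degree at most $3^l$.

Warren's bound, in the form given by Goldberg and Jerrum (1995), states that $P\ge d$ polynomials of degree at most $k$ in $d$ variables realize at most $(8ekP/d)^d$ sign vectors in $\{-1,0,1\}^P$. Apply it to each layer with $P=3mnd$. This gives at most $(24e\,3^\ell mn)^{\ell d}$ complete records.

For each record, replace every activation by a cubic piece valid at the recorded position. The tilted objective becomes a polynomial of degree at most $3^{\ell+2}$. Because the spline is $C^2$, this polynomial has the same gradient and Hessian as the objective at every parameter with that record, including parameters on knots. By Bézout's theorem it has at most $3^{(\ell+2)d}$ nondegenerate critical points. Hence we may take
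$$\mathcal N=(24e\,3^\ell mn)^{\ell d}\,3^{(\ell+2)d}.$$

Weight decay makes the set of global minimizers nonempty and compact, so the output is almost surely admissible. Substituting this $\mathcal N$ into (1), and using $\ell\le d$, gives the stated buffer size. ∎
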